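# THE LIMITS OF COVARIANCE REGULARIZATION FOR VARIABLE SELECTION WITH INDEPENDENT GAUSSIAN PREDICTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The covariance-thresholded lasso, the elastic net and the scout each substitute another matrix for the sample covariance matrix in the lasso criterion. We find the most that any such substitution can gain. The predictors are independent standard normal, the noise level is fixed, and the $s$ nonzero coefficients have magnitudes in a fixed interval $[\underline\rho,\bar\rho]$, $0<\underline\rho<\bar\rho$. We assume that $s=o(p)$ grows faster than every power of $\log p$. The substitute and the penalty level may be arbitrary functions of the design, and the estimate is the global minimizer. The smallest sample size that permits uniform sign recovery is then asymptotic to
$$N\max\Big\{\frac1{1+\kappa N/p},\ 1-\kappa\Big\},\qquad N=2s\log p,\quad \kappa=\frac{4\underline\rho\bar\rho}{(\underline\rho+\bar\rho)^2}.$$
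The lasso needs $N$ observations, so no substitute lowers its threshold when $s\log p=o(p)$. For larger $s$ a constant factor can be gained. The optimum is attained by soft thresholding the eigenvalues of the sample covariance matrix.

*Key words and phrases:* Covariance thresholding, lasso, lower bound, random design, sharp threshold, sign consistency.

## 1. Introduction

A basic measure of a variable selection method is the number of observations it needs to identify the true variables. We study this number in the linear model
$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $X$ is a random $n\times p$ matrix independent of $\varepsilon$, and $\beta^*$ has $s$ nonzero entries. Write $G=X^TX/n$ for the sample covariance matrix. The lasso of Tibshirani (1996) minimizes
$$b^TGb-2b^TX^Ty/n+2\lambda\|b\|_1. \tag{1.1}$$
Its sign consistency is governed by the irrepresentable condition (Zhao and Yu 2006). For independent standard normal predictors, Wainwright (2009) showed that it has a sharp threshold at $n=2s\log(p-s)$.

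The errors of the lasso in this model come from the spurious off-diagonal entries of $G$, so it is natural to replace $G$ by a better matrix. The elastic net (Zou and Hastie 2005) shrinks it towards the identity, and the scout (Witten and Tibshirani 2009) regularizes its inverse. Jeng and Daye (2011) proposed to exploit sparsity of the population covariance $\Sigma$ through the entrywise thresholding of Bickel and Levina (2008) and Rothman, Levina and Zhu (2009). They motivated their covariance-thresholded lasso by the example $\Sigma=I_p$, which is also the most favorable case of their theory. For coefficients of constant order, their theorem gives sign consistency there when $n/(s^2\log p)\to\infty$.

We ask how far this guarantee can be improved, whether by a sharper analysis or by any other regularization of $G$. For $\Sigma=I_p$, and under the assumptions of Section 3, we find the exact threshold over all matrices that can be computed from $X$. If $s\log p=o(p)$, it equals the threshold of the lasso. This remains true if $X^Ty/n$ is also replaced by an arbitrary linear function of $y$. If $s\log p$ is of order $p$ or larger, the lasso can be beaten. An optimal rule then subtracts a constant from the nonzero eigenvalues of $G$ and truncates at zero. It does not aim at a sparse matrix and never increases the rank, although these are two of the three properties that Jeng and Daye sought in an operator.

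Earlier results on sign recovery treat particular matrices. Besides Wainwright (2009), these include Fletcher, Rangan and Goyal (2009) for marginal thresholding, Jia and Yu (2010) for the elastic net, and Jia and Rohe (2015) for a preconditioned lasso. Two lower bounds for whole classes of methods are close to ours in spirit. Celentano and Montanari (2022) bound the estimation error of least squares with convex penalties that do not depend on the design, when $n$ is proportional to $p$. Kelner, Koehler, Meka and Rohatgi (2021) construct ill-conditioned designs that defeat the lasso after a change of basis. We know of no earlier lower bound for an arbitrary design-dependent quadratic term. The usual proof for the lasso conditions on the true variables and uses the independence of the remaining columns. That independence is lost once the quadratic term may depend on all of $X$.

Section 2 defines the class of methods and the optimal operator. Section 3 states the upper and lower bounds and compares them with the lasso. Section 4 discusses their scope, and the Appendix contains the proofs.

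## 2. The Plug-in Lasso

A *rule* is a triple $(Q,M,\lambda)$, where $Q$ is a symmetric $p\times p$ matrix, $M$ is a $p\times n$ matrix and $\lambda>0$. The triple may depend in any measurable way on $X$ and on side information independent of $(\beta^*,\varepsilon)$. It may use $s$, $\sigma$ and the range or law of the coefficients. The estimate is
$$\hat\beta=\arg\min_b\{b^TQb-2b^TMy+2\lambda\|b\|_1\}. \tag{2.1}$$
A *plug-in rule* is one with $M=X^T/n$. We let $\mathcal E$ be the event that the minimum in (2.1) is attained and every minimizer has the sign vector of $\beta^*$. If $Q$ has a negative eigenvalue, the criterion is unbounded below and $\mathcal E$ fails.

### 2.1. Covariance-regularizing Operators

The lasso, the elastic net, univariate soft thresholding ($Q=I$) and the covariance-thresholded lasso are plug-in rules. So is the scout with an $\ell_1$ penalty in its second step, apart from its final rescaling. Positive definite repairs of a thresholded matrix are included as well; see Damase and Pascoe (2026) on the difficulty of thresholding without losing definiteness. A general $M$ allows preconditioning, centering and standardization. After a change of variables, it also allows positive penalty weights that depend on $X$.

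### 2.2. Spectral Soft Thresholding

If $G=\sum_i\gamma_iu_iu_i^T$ is the spectral decomposition, define
$$G_\nu=\sum_i(\gamma_i-\nu)^+u_iu_i^T. \tag{2.2}$$
This matrix is positive semidefinite for every $\nu$, so the plug-in criterion is convex. It is known as an estimator of covariance matrices of low rank (Lounici 2014). Here the subtracted quadratic offsets the shrinkage caused by the $\ell_1$ penalty, an idea that goes back to Zhang (2010) and Selesnick (2017). For small $\nu$, the subtracted matrix is nearly a multiple of the projection $\Pi$ onto the row space of $X$. Jia and Rohe (2015) use $\Pi$ itself as the Gram matrix, and change the linear term accordingly.

## 3. Theoretical Results on Variable Selection

From now on, $X$ has independent $N(0,1)$ entries, the constants $\sigma\ge0$ and $0<\underline\rho<\bar\rho$ are fixed, and
$$p\to\infty,\qquad s/p\to0,\qquad \log s/\log\log p\to\infty. \tag{3.1}$$
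Let $\mathcal B$ be the set of vectors with exactly $s$ nonzero entries, all with magnitudes in $[\underline\rho,\bar\rho]$. We write $S$ for the support of $\beta^*$, $C$ for its complement, and $z=\mathrm{sgn}(\beta^*_S)$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $Z_j$ is row $j$ of a matrix $Z$.

Put $N=2s\log p$ and, for $0\le\kappa\le1$,
$$n^*(\kappa)=N\max\Big\{\frac1{1+\kappa N/p},\,1-\kappa\Big\},\qquad v_\kappa=\frac sn-\frac{\kappa s}{\max(n,p)}.$$
Then $v_\kappa=v_1+(1-\kappa)(v_0-v_1)$. We have $2v_\kappa\log p=1$ at $n=n^*(\kappa)$, and $nv_\kappa$ is nonincreasing in $n$. Hence
$$2v_\kappa\log p\ \begin{cases}\le(1+\delta)^{-1}&\text{if } n\ge(1+\delta)n^*(\kappa),\\ \ge(1-\delta)^{-1}&\text{if } n\le(1-\delta)n^*(\kappa).\end{cases} \tag{3.2}$$

### 3.1. Sign Consistency of Spectral Soft Thresholding

**Theorem 3.1.** *Fix $\theta>0$, $0<\kappa<1$ and $\delta>0$. Use the plug-in rule with $Q=G_\nu$, $\lambda=s^{-1/4}$ and $\nu=\theta\lambda p/\min(n,p)$. Under (3.1), if $n\ge(1+\delta)n^*(\kappa)$, then $P(\mathcal E)\to1$ uniformly over all $\beta^*\in\mathcal B$ with*
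$$\|z-\theta\beta_S^*\|^2\le(1-\kappa)s. \tag{3.3}$$

The proof splits the spurious correlation of an irrelevant variable into two orthogonal parts. For the lasso, their variances are $v_1$ and $v_0-v_1$. The operator (2.2) leaves the first alone and multiplies the second by at most $1-\kappa$.

### 3.2. Lower Bounds for All Operators

Fix a law $F$ on $[\underline\rho,\bar\rho]$ with a bounded density, mean $\mu$ and variance $\tau^2$, and put $\kappa_F=\mu^2/(\mu^2+\tau^2)$. Under the *$F$-prior*, $S$ is a uniform $s$-set and $\beta_k^*=z_km_k$ for $k\in S$. The signs $z_k$ are uniform, the magnitudes $m_k$ have law $F$, and all are independent.

The next three lemmas hold for all large $p$. In them we condition on $X$, $\varepsilon$ and the rule, so that only $\beta^*$ is random. For a fixed $0<c\le10^{-6}$, set
$$K=\lfloor s^c\rfloor,\qquad B=K^7.$$
By (3.1), $K$ exceeds every fixed power of $\log p$. Let $\Gamma=MX$. When $Q_{SS}$ is invertible, define
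$$H=Q_{CS}Q_{SS}^{-1},\qquad \Delta=(\Gamma_{CS}-H\Gamma_{SS})/\lambda,\qquad A=H+\mu\Delta. \tag{3.4}$$
Thus $H$ is the matrix in the irrepresentable condition for $Q$, and $\Delta$ vanishes for the lasso.

**Lemma 3.1.** *Suppose that $P(\mathcal E\mid S)\ge1/K$. Then $Q$ is positive semidefinite and $Q_{SS}$ is positive definite. For a vector $w^0$ not depending on $\beta_S^*$, the event $\mathcal E$ implies*
$$\|Hz+\Delta\beta_S^*+w^0\|_\infty\le1. \tag{3.5}$$
*Moreover, there is $S'\subset S$ with $|S\setminus S'|\le B$ such that, for all $j\in C$, we have $\|\Delta_j\|=O(K)$, $\|H_{jS'}\|\le B$ and $\|A_{jS'}\|\le B$.*

Put $\xi_k=z_k(m_k-\mu)/\tau$ and $\zeta_k=(z_k,\xi_k)$. The $\zeta_k$ are independent and bounded, with mean zero and identity covariance. The vector in (3.5) equals $Az+\tau\Delta\xi+w^0$, an affine function of $\zeta$. Its coordinates may be strongly dependent. The next lemma nevertheless recovers the constant $2\log p$ of the independent case.

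**Lemma 3.2.** *Fix $0<\delta<1$. Let $\zeta$ consist of at most $s$ of the $\zeta_k$. Suppose that $w_j(\zeta)=\langle a_j,\zeta\rangle+w_j^0$, $j\in C$, satisfy $P(\max_j|w_j(\zeta)|\le1)\ge1/p$. Let the vectors $h_j$ satisfy*
$$\|h_j\|^2\le2(1-\delta)\log p,\qquad \|h_j\|_\infty\le s^{-1/3},\qquad |\langle h_j,h_l\rangle|\le s^{-1/3}\quad(j\ne l). \tag{3.6}$$
*Then, with $c_1=\delta^2/64$, all but $ps^{-c_1}$ indices $j$ satisfy*
$$|\langle a_j,h_j\rangle|\le1+s^{-c_1}\|a_j\|.$$

The main step is to show that convexity forces many rows of $A$ to be large in known directions. It will be enough to treat sequences with
$$n^*(1)/3\le n\le N,\qquad n/p\to\alpha\in[0,\infty]. \tag{3.7}$$
For these, $1/(2\log p)\le v_0=o(1)$. Put
$$W=(p/n)\Pi\ \text{ if }\alpha<1,\qquad W=I\ \text{ if }\alpha\ge1. \tag{3.8}$$
Call a support $S$ *good* if $P(\mathcal E\mid S)\ge1/K$ and the properties of the design in Lemma 5.1 hold for $S$.

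**Lemma 3.3.** *Assume (3.1) and (3.7), and fix $\delta'>0$. If at least a fraction $1/K$ of the supports are good, then:*

*(a) for some good $S$, at least $pB^{-8}$ indices $j\in C$ satisfy*
$$\langle A_{jS'},W_{jS'}\rangle\ge v_1-\delta'v_0; \tag{3.9}$$

*(b) for a plug-in rule, $\lambda\le2\mu$.*

The matrix $Q_{SS}^{-1}$ can vary without bound as $S$ changes, so we cannot average the optimality conditions over supports. Instead we fix almost all of $S$ and add one variable at a time. The resulting columns of $A$ fit together into one large matrix, which obeys an exact trace inequality. A sampling argument then carries this inequality back to $S$.

Lemmas 3.2 and 3.3 are incompatible when $n$ is too small. This gives the main result.

**Theorem 3.2.** *Assume (3.1), draw $\beta^*$ from the $F$-prior, fix $0<\delta\le1/2$ and put $c=10^{-6}\delta^2$. Then $P(\mathcal E)\le3s^{-c}$ for all large $p$ in each of the following cases:*

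*(a) the rule is arbitrary and $n\le(1-\delta)n^*(1)$;*

*(b) the rule is a plug-in rule and $n\le(1-\delta)n^*(\kappa_F)$.*

By the union bound, recovery still fails if the rule is chosen from a list of $o(s^c)$ candidates by cross-validation, or even by an oracle who knows $\beta^*$.

### 3.3. Comparison with the Lasso

The two theorems match.

**Corollary 3.1.** *Assume (3.1), fix $0<\delta<1$, and let $\kappa_*=4\underline\rho\bar\rho/(\underline\rho+\bar\rho)^2$. Then*
$$\sup_{\text{plug-in rules}}\ \inf_{\beta^*\in\mathcal B}P(\mathcal E)\longrightarrow\begin{cases}1&\text{if } n\ge(1+\delta)n^*(\kappa_*),\\0&\text{if } n\le(1-\delta)n^*(\kappa_*).\end{cases}$$
*If the infimum is replaced by the average over the $F$-prior, the same holds with $\kappa_F$ in place of $\kappa_*$. In both cases spectral soft thresholding attains the threshold.*

Under (3.1), the threshold of the lasso is asymptotic to $N$. When $s\log p=o(p)$, we have $n^*(\kappa)\sim N$ for every $\kappa$, including $\kappa=1$. The lasso is then optimal among all rules (2.1). In particular, the requirement $n\gg s^2\log p$ of Jeng and Daye cannot be lowered below $(2-o(1))s\log p$ for the global minimizer, whatever operator is used. This is so although $\Sigma$ is as sparse as possible and is known.

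When $N$ is comparable to $p$, the gain can be large. If $\bar\rho=2\underline\rho$, then $\kappa_*=8/9$. The best plug-in rule needs $9/17$ of the lasso's sample size at $N=p$, and $1/9$ of it for $N\ge9p$. Its threshold is below $p$ whenever $N<9p$, whereas that of the lasso is below $p$ only for $N<p$.

## 4. Conclusion and Further Discussions

For independent Gaussian predictors satisfying (3.1), and coefficients in a fixed range, we have determined how much covariance regularization can reduce the sample size for sign recovery. Accurate estimation of $\Sigma$ is not the source of the gain. Every rule in our class may use $\Sigma=I_p$, yet the optimal rule keeps the sample eigenvectors and only lowers the eigenvalues slightly.

The lower bounds concern exact recovery by global minimizers of (2.1). They do not cover local minimizers for indefinite $Q$, which Jeng and Daye also consider. Nor do they cover two-step methods, or tuning by the response beyond the lists mentioned after Theorem 3.2. They are consistent with the gains in partial recovery that Jeng and Daye report for small samples. The exact threshold for correlated predictors remains open.

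## 5. Appendix

Constants in $O(\cdot)$, rates in $o(\cdot)$ and the small constant $c_0>0$ never depend on the rule. For matrices, $o(\cdot)$ refers to the spectral norm. Besides Hoeffding's inequality, we use the following published results.

**(F1)** The singular values of a standard Gaussian $a\times b$ matrix, $a\ge b$, lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek 2001).

**(F2)** If $u$ is uniform on the unit sphere of $\mathbb R^m$, $Y$ is a fixed symmetric matrix and $x\ge1$, then with probability $1-O(e^{-x})$,
$$|u^TYu-\mathrm{tr}\,Y/m|=O\big((\|Y\|_F\sqrt x+\|Y\|x)/m\big).$$
This is the Hanson–Wright inequality (Rudelson and Vershynin 2013), applied to the traceless part of $Y$ and a normalized Gaussian vector.

**(F3)** For $r>0$ and any $x$,
$$P\Big(\Big|\sum a_km_k-x\Big|\le r\Big)=O\Big(\frac r{\|a\|}\Big),\qquad P\Big(\Big|\sum a_kz_k-x\Big|\le r\Big)=O\Big(\frac r{\{\sum\min(a_k^2,r^2)\}^{1/2}}\Big).$$
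The first bound uses the bounded density of $F$ (Rudelson and Vershynin 2015). The second is due to Rogozin (1961).

**(F4)** For a closed convex set $\mathcal K$,
$$P(\zeta\in\mathcal K)\,P(\mathrm{dist}(\zeta,\mathcal K)>x)\le e^{-c_0x^2}.$$
This follows from the convex distance inequality of Talagrand (1995), since the $\zeta_k$ are independent and bounded.

### 5.1. Preliminary Lemmas

Put $q=\min(n,p)$ and $W_\nu=p(G-G_\nu)/(q\nu)$.

**Lemma 5.1.** *Assume (3.1) and $s/n\to0$, and fix $S$. Let $W$ be given by (3.8), or let $W=W_\nu$ with $\nu q/p\to0$. The following hold with probability $1-O(1/p)$.*

*(i) $G_{SS}=I+o(1)$, $W_{SS}=I+o(1)$, $\max_j|G_{jj}-1|=o(1)$ and $\|X^T\varepsilon/n\|_\infty\le1$.*

*(ii) $(s/p)G_{SC}G_{CS}=v_0I+o(v_0)$. Both $(s/p)W_{SC}W_{CS}$ and $(s/p)W_{SC}G_{CS}$ equal $v_1I+o(v_0)$.*

*(iii) Uniformly in $j\in C$, $\|G_{jS}\|^2=v_0+o(v_0)$, and both $\|W_{jS}\|^2$ and $\langle W_{jS},G_{jS}\rangle$ equal $v_1+o(v_0)$. Every linear combination $Z$ of $G_{CS}$, $W_{CS}$ and $(G-W)_{CS}G_{SS}$ with bounded coefficients satisfies*
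$$\max_{j,k}Z_{jk}^2=O(\log p/n),\qquad \max_{j\ne l}|\langle Z_j,Z_l\rangle|=O(\sqrt s\log p/n).$$

*(iv) If $n\le p$, then uniformly in $j,k$ and in $J\subset\{1,\dots,p\}$,*
$$|(\Pi-\tfrac npI)_{jk}|=O(\sqrt n\log p/p),\qquad \|\Pi_{JJ}-\tfrac npI\|=O(\sqrt{|J|\log p/p}).$$

*Proof of Lemma 5.1.* The claims in (i) that do not involve $W$ follow from (F1) and Gaussian tail bounds. Given $X_S$, the matrix $\sqrt n\,G_{CS}G_{SS}^{-1/2}$ is standard Gaussian. So (F1) also gives the first claim in (ii).

If $W=I$ by (3.8), then $v_1=o(v_0)$ and the rest of (i) and (ii) is immediate. If $n>2p$, then $W_\nu=I$ by (F1), and the same applies.

In the remaining cases $n\le2p$, so $\|G\|=O(p/q)$ and $\mathrm{tr}\,G\sim p$. Delete $\lceil\eta q\rceil$ rows of $X$ if $n\le p$, and that many columns otherwise. By (F1) and interlacing, at least $q-\lceil\eta q\rceil$ eigenvalues of $G$ exceed $\eta^2p/(16q)$. Letting $\eta\to0$ slowly shows that all but $o(q)$ of the nonzero eigenvalues exceed $\nu$. For either choice of $W$, therefore,
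$$\|W\|\le p/q,\qquad \mathrm{tr}\,W\sim p,\qquad \mathrm{tr}\,W^2\sim\mathrm{tr}\,WG\sim p^2/q.$$
Each $Y\in\{W,W^2,WG\}$ is symmetric, has rank at most $q$, and has a law invariant under orthogonal conjugation. Apply (F2) on a $1/4$-net of the sphere of $\mathbb R^S$, with $x$ a large multiple of $s$. This gives
$$Y_{SS}=(\mathrm{tr}\,Y/p)I+O(\|Y\|\sqrt{qs}/p).$$
Now (i) follows. For (ii), use $W_{SC}Y_{CS}=(WY)_{SS}-W_{SS}Y_{SS}$ with $Y=W,G$, and note that $p/q-1=pv_1/s$.

Replacing $X_C$ by $X_CO$, with $O$ orthogonal, multiplies the three matrices in (iii) on the left by $O^T$ and preserves their joint law. Their squared spectral norms are $O(p/n)$. Let $Z$ be one of them or the sum of two. Apply (F2) to $ZZ^T$ and to each $Z_{\cdot k}Z_{\cdot k}^T$, with $x$ a large multiple of $\log p$. Polarization and (ii) give (iii).

For (iv), apply (F2) to $\Pi$. Use $x$ of order $\log p$ for the entries, and nets with $x$ of order $|J|\log p$ for the submatrices. ∎

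The next lemma is where convexity enters. Its trace argument is related to the bound of Welch (1974) for Gram matrices of low rank.

**Lemma 5.2.** *Suppose that $n/p\to\alpha<1$ and that Lemma 5.1(iv) holds. Let $V=J^c$, where $|J|\le\gamma p$, $\gamma p\ge1$ and $\gamma\log^2p\to0$. Let $\tilde A=L-\tilde QD$, where $L=L\Pi$, the matrix $\tilde Q$ is positive semidefinite, and $D$ is diagonal and nonnegative. Suppose that $U=\{j:D_{jj}>0\}$ is a nonempty subset of $V$, and that $\tilde A_{jj}=1$ on $U$. Then for some $j\in U$, the vector $a=(\tilde A_{jk})_{k\in V\setminus\{j\}}$ satisfies*
$$\sum_ka_k\Pi_{jk}\ge1-\frac np-o(1)-O\Big(\log^2p\,\sqrt{\frac{\gamma n}p}\Big[\sqrt\gamma\,\|a\|+\frac{\|a\|_1}{\sqrt p}\Big]\Big).$$

*Proof of Lemma 5.2.* Put $P=I-\Pi$. By (iv), $\|P_{JJ}^{-1}\|=O(1)$. The matrix $Y=P-P_{\cdot J}P_{JJ}^{-1}P_{J\cdot}$ is positive semidefinite, vanishes outside $V\times V$, and satisfies $LY=0$. Hence
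$$\sum_{j\in U}D_{jj}(\tilde AY)_{jj}=-\mathrm{tr}(D\tilde QDY)\le0,$$
and $(\tilde AY)_{jj}\le0$ for some $j\in U$. We have
$$Y_{VV}=I-\Pi_{VV}-\Pi_{VJ}P_{JJ}^{-1}\Pi_{JV},\qquad \|\Pi_{jJ}\|=O(\log p\sqrt{\gamma n/p})=o(1).$$
Setting $a_j=0$, we obtain
$$\sum_ka_k\Pi_{jk}\ge1-n/p-o(1)-O(\|\Pi_{jJ}\|\,\|\Pi_{JV}a\|).$$
As in Candès, Romberg and Tao (2006), split $a$ into blocks of $\lceil\gamma p\rceil$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|a\|+\|a\|_1/\sqrt{\gamma p}$. Each block $E$ is disjoint from $J$, so (iv) gives $\|\Pi_{JE}\|=O(\sqrt{\gamma\log p})$. The claim follows. ∎

### 5.2. Proof of Theorem 3.1

Since $n\ge(1-\kappa)N$, Lemma 5.1 applies with $W=W_\nu$. We have $Q=G-\theta\lambda W$, and so $Q_{SS}=I+o_p(1)$. Put $e=X^T\varepsilon/n$ and
$$u=Q_{SS}^{-1}(z-\theta W_{SS}\beta_S^*-e_S/\lambda),\qquad b_S=\beta_S^*-\lambda u,\qquad b_C=0.$$
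Then $w=(X^Ty/n-Qb)/\lambda$ satisfies $w_S=z$ and
$$w_C=\theta W_{CS}\beta_S^*+Q_{CS}u+e_C/\lambda.$$
We have $E\|e_S\|^2=\sigma^2s/n$ and $E\|e_C\|^2\le\sigma^2p/n$. Thus, with errors in Euclidean norm, $u=z-\theta\beta_S^*+o_p(\sqrt s)$ and
$$w_C=W_{CS}z+(G-W)_{CS}(z-\theta\beta_S^*)+o_p(\sqrt{pv_0}).$$
Lemma 5.1(ii) and (3.3) give $\|w_C\|^2\le pv_\kappa(1+o_p(1))$. Rotating the columns of $X_C$ rotates $w_C$, so its direction is uniform. By (3.2), with probability tending to one,
$$\|w_C\|_\infty^2\le(2+o(1))v_\kappa\log p<1.$$

Next we check the signs. The matrices $Y=Q_{SS}^{-1}$ and $Y=Q_{SS}^{-1}W_{SS}$ have norm $O_p(1)$, and their laws are invariant under orthogonal conjugation. For fixed $x$, the component of $Yx$ orthogonal to $x$ therefore has a uniform direction in $x^\perp$. So $\|Yx\|_\infty=O_p(\|x\|_\infty\sqrt{\log s})$, and
$$\|\lambda u\|_\infty=O_p(\lambda\sqrt{\log s}+\sqrt{s/n})=o_p(1).$$
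Hence $b$ has the signs of $\beta^*$ and satisfies the Karush–Kuhn–Tucker (KKT) conditions. All minimizers have the same value of $Qb$, and hence the same $w$. Since $\|w_C\|_\infty<1$ and $Q_{SS}$ is invertible, $b$ is the only minimizer. All bounds are uniform in $\beta^*$. ∎

### 5.3. Proof of Lemma 3.1

On $\mathcal E$ a minimizer $b$ exists, so $Q$ is positive semidefinite. If $Q_{SS}$ were singular, there would be $x\ne0$ supported on $S$ with $Qx=0$. The criterion would be affine, and hence constant, along the line through $b$ in direction $x$ until a coordinate vanished. This would give a minimizer with the wrong signs. So $Q_{SS}$ is positive definite.

The KKT conditions read
$$Qb=\Gamma\beta^*+M\varepsilon-\lambda w,\qquad w_S=z,\qquad \|w_C\|_\infty\le1. \tag{5.1}$$
Eliminating $b_S$ gives (3.5). Conditioning on the signs and using the first bound of (F3), we get $\|\Delta_j\|=O(K)$.

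By Hoeffding's inequality, $|\Delta_j\beta_S^*|\le K^2$ except with probability $2e^{-c_0K^2}$. So $|H_jz+w_j^0|\le2K^2$ with probability at least $1/(2K)$. The second bound of (F3) gives $\sum_k\min(H_{jk}^2,K^4)=O(K^6)$. Hence $I_j=\{k:|H_{jk}|>K^2\}$ has $O(K^2)$ elements, and the rest of the row has norm $O(K^3)$. By Hoeffding's inequality again, outside an event of probability $2e^{-c_0K^2}$, (3.5) implies
$$\Big|\sum_{k\in I_j}H_{jk}z_k+w_j^0\Big|\le K^4+1. \tag{5.2}$$

For as long as possible, choose pairs $(j_i,k_i)$ with $|H_{j_ik_i}|>K^5$ and $k_i\notin I_{j_1}\cup\dots\cup I_{j_{i-1}}$. Given the other signs, (5.2) for $j_i$ holds for at most one value of $z_{k_i}$. The earlier instances of (5.2) do not involve $z_{k_i}$. If $K$ pairs could be chosen, we would have $1/K\le2^{-K}+2Ke^{-c_0K^2}$, which is false.

Remove the chosen sets $I_{j_i}$ from $S$ to obtain $S'$. Then $|S\setminus S'|=O(K^3)$, and all entries of $H_{CS'}$ are at most $K^5$ in magnitude. Thus $\|H_{jS'}\|=O(K^6)$ for every $j$, and the same holds for $A_{jS'}$. ∎

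### 5.4. Proof of Lemma 3.2

We combine (F4) with the truncated second moment method used in sparse detection (Ingster 1997). Let $h_{jk}\in\mathbb R^2$ be the block of $h_j$ that matches $\zeta_k$, and define
$$\ell_j^\pm=\prod_k(1\pm\langle h_{jk},\zeta_k\rangle),\qquad \phi_j=(\ell_j^+-\ell_j^-)/2.$$
The $\ell_j^\pm$ are nonnegative with mean one. So $E\phi_j=0$, $E|\phi_j|\le1$ and $E\phi_j\zeta=h_j$.

Let $\hat\zeta$ be the projection of $\zeta$ onto the convex set $\{x:\max_j|w_j(x)|\le1\}$, and let $u=\zeta-\hat\zeta$. Then
$$|\langle a_j,h_j\rangle|=|E\phi_jw_j(\hat\zeta)+\langle a_j,E\phi_ju\rangle|\le1+\|a_j\|\,\|E\phi_ju\|. \tag{5.3}$$
It remains to show that $E\phi_ju$ is small for most $j$.

For $j\ne l$ and $a,a'\in[0,2]$, a Taylor expansion of each factor and (3.6) give
$$\log E(\ell_j^\pm)^a(\ell_l^\pm)^{a'}=\tfrac{a(a-1)}2\|h_j\|^2+\tfrac{a'(a'-1)}2\|h_l\|^2+O(s^{-1/3}\log p),$$
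for all four choices of signs. In particular, $E\phi_j^2\le2p^2$ and $E\phi_j\phi_l=O(s^{-1/3}\log p)$. With $\eta=\delta/4$, it also follows that $E|\phi_j|^{1+\eta}$ and $E|\phi_j|^{1+\eta}|\phi_l|$ are at most $2p^{\eta(1-3\eta)}$.

Put $\tilde\phi_j=\phi_j1(|\phi_j|\le p^{1-2\eta})$. Then
$$E|\phi_j-\tilde\phi_j|\le2p^{-\eta^2},\qquad E|\phi_j-\tilde\phi_j||\phi_l|\le2p^{-\eta^2},\qquad E\tilde\phi_j^2\le p^{1-2\eta}.$$
Summing along rows shows that the matrix $(E\tilde\phi_j\tilde\phi_l)$ has spectral norm $O(ps^{-\eta^2})$. For $\tilde u=u1(\|u\|\le\log p)$, it follows that
$$\sum_j\|E\tilde\phi_j\tilde u\|^2=O(ps^{-\eta^2})\,E\|\tilde u\|^2=O(ps^{-\eta^2}\log^2p).$$

Finally we remove the truncations. First, $\|E(\phi_j-\tilde\phi_j)\tilde u\|\le2p^{-\eta^2}\log p$. Second, $\|u\|=O(\sqrt s)$ always, and $P(\|u\|>\log p)\le pe^{-c_0\log^2p}$ by (F4). The Cauchy–Schwarz inequality then gives $\|E\phi_j(u-\tilde u)\|\le1/p$. Hence
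$$\sum_j\|E\phi_ju\|^2=O(ps^{-\eta^2}\log^2p).$$
Since $c_1=\eta^2/4$, at most $ps^{-c_1}$ indices have $\|E\phi_ju\|>s^{-c_1}$. The result follows from (5.3). ∎

### 5.5. Proof of Lemma 3.3

*Step 1: two facts about a good support.* For a plug-in rule we may take $S'=S$, and we do so from now on. Indeed, on $\mathcal E$, (5.1) gives $0<b^TQb=b^TX^Ty/n-\lambda\|b\|_1$. So $\lambda<\|G_{SS}\beta_S^*\|_\infty+1$. By Hoeffding's inequality, the right side is $O(\sqrt{\log p})$ except with probability $1/p<1/K$. Hence $\lambda=O(\sqrt{\log p})$. The identity
$$G_{CS}=HG_{SS}+\lambda\Delta \tag{5.4}$$
then shows that the full rows of $H$ and $A$ have norm at most $B$.

For any rule, fix $\beta^*_{S\setminus S'}$ at a value for which $\mathcal E$ still has probability at least $1/K$. Lemma 3.2 then applies to (3.5), with
$$a_j=(A_{jS'},\tau\Delta_{jS'}),\qquad \|a_j\|=O(B). \tag{5.5}$$
Let $Z,Z'$ be matrices as in Lemma 5.1(iii), and let $r^2=O(\log p/v_0)$. The vectors
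$$h_j=r(Z_{jS'},Z'_{jS'}) \tag{5.6}$$
have entries $O(\log p/\sqrt s)$ and mutual inner products $O(\log^2p/\sqrt s)$. So they satisfy the last two conditions of (3.6).

Take $r=v_0^{-1/2}$, with $(Z,Z')=(0,W_{CS})$ or $(G_{CS},-\mu G_{CS}/\tau)$. Then $\|h_j\|=O(1)$. Lemma 3.2 with $\delta=1/2$ shows that, for all but $pB^{-8}$ indices $j\in C$,
$$\langle\Delta_{jS'},W_{jS'}\rangle=o(1),\qquad \langle H_{jS'},G_{jS'}\rangle=o(1). \tag{5.7}$$

*Step 2: adding one variable at a time.* Put $t=B^{400}$, so that $t\le s^{1/100}$. Draw $S$ uniformly, draw a uniform $t$-subset $T$ of $S$, and let $R=S\setminus T$. Given $R$, the set $T$ is also a uniform $t$-subset of $R^c$.

If $Q_{RR}$ is singular, then $S$ is not good, and we ignore such $R$. Otherwise define
$$\tilde Q=Q-Q_{\cdot R}Q_{RR}^{-1}Q_{R\cdot},\qquad \tilde\Gamma=\Gamma-Q_{\cdot R}Q_{RR}^{-1}\Gamma_{R\cdot}.$$
Then $\tilde Q$ is positive semidefinite and $\tilde\Gamma=\tilde\Gamma\Pi$.

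Define $p\times p$ matrices $H^0,\Delta^0,A^0$ as follows. Their $(j,k)$ entries are those of (3.4) for the support $R\cup\{k\}$, whenever these are defined, and are zero otherwise. These matrices depend on $R$ but not on $T$. Their diagonals vanish, as do their rows in $R$. For distinct $j,k\notin R$ with $\tilde Q_{kk}>0$, block elimination gives
$$H^0_{jk}=\tilde Q_{jk}/\tilde Q_{kk},\qquad \lambda\Delta^0_{jk}=\tilde\Gamma_{jk}-H^0_{jk}\tilde\Gamma_{kk}. \tag{5.8}$$
Put $\omega_k=(s/p)\|A^0_{\cdot k}\|^2$ and
$$U_0=\{k\notin R:\ \tilde Q_{kk}>0,\ \ \mu\tilde\Gamma_{kk}>\lambda,\ \ \omega_k\le B^{40}\}.$$

For $j\ne k$, consider the map
$$\psi_{jk}(x)=\big((\sqrt s|x|-B^3)^+,\ sxW_{jk}\big)\in\mathbb R^2.$$
It vanishes at zero. By (3.8) and Lemma 5.1(iv), its Lipschitz constant is at most $2\sqrt s\log p$. Let $f_{jk}=\psi_{jk}(A_{jk})1(k\in S')$ and $f^0_{jk}=\psi_{jk}(A^0_{jk})1(k\in U_0)$, with $f^0_{kk}=0$. Write $\mathrm{av}_E$ for the average over $k\in E$. We claim that, for some pair $(R,T)$, the support $S$ is good and the following hold.

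1. $T\subset S'$ and $\|H_{CT}\|_F^2+\|\Delta_{CT}\|_F^2\le B^3pt/s$.
2. $p^{-1}\sum_{j\in C}\|\mathrm{av}_Tf_{jk}-\mathrm{av}_Sf_{jk}\|^2\le t^{-1/2}$.
3. $\|Z^0_{TE}\|_F^2\le(t^3/p)\|Z^0_{\cdot E}\|_F^2$ for $Z\in\{H,\Delta\}$, when $E=R$ or $E=\{k\}$ with $k\in T$.
4. $p^{-1}\sum_j\|\mathrm{av}_Tf^0_{jk}-\mathrm{av}_{R^c}f^0_{jk}\|^2\le t^{-1/2}$. Also, for each of $1(k\in U_0)$ and $\omega_k1(k\in U_0)$, the averages over $T$ and $R^c$ differ by at most $t^{-1/4}$.

To prove the claim, recall a basic fact about sampling $t$ vectors without replacement. The mean squared error of their average is at most $1/t$ times the mean squared norm in the population.

Given a good $S$, Markov's inequality shows that items 1 and 2 fail with probability
$$O(tB/s+1/B+B^2t^{-1/2}\log^2p).$$
Given $R$, item 4 fails with probability $O(B^{80}t^{-1/2})$. For item 3, list $T$ in random order. Given $R$, and given $k$ when $E=\{k\}$, any other index lies in $T$ with probability at most $2t/p$. So each of the $2(t+1)$ inequalities fails with probability at most $2/t^2$.

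These probabilities sum to $o(1/K)$, while $S$ is good with probability at least $1/K$. This proves the claim, and we fix such a pair.

*Step 3: comparing the two sets of matrices.* For $Z\in\{H,\Delta\}$ we have the exact identity
$$Z=Z^0_{CS}-H_{CT}Z^0_{TS}. \tag{5.9}$$
To see this, fix $k\in S$ and extend the formula for column $k$ in (3.4) to all $p$ rows. Subtract the column for the support $S$ from the column for $R\cup\{k\}$. The difference $x$ lies in the column span of $Q_{\cdot S}$, so $x_C=Hx_S$. Also $x_S=Z^0_{Sk}$, which is supported on $T$. This is (5.9).

Let $E$ be as in item 3. That item gives $\|Z^0_{TE}\|_F^2\le(2t^3/p)\|Z^0_{CE}\|_F^2$. By item 1 and (5.9), therefore, $\|Z_{CE}-Z^0_{CE}\|_F\le t^3s^{-1/2}\|Z^0_{CE}\|_F$. It follows that
$$\|Z_{CE}-Z^0_{CE}\|_F\le s^{-2/5}\|Z_{CE}\|_F,\qquad \|Z^0_{\cdot E}\|_F\le2\|Z_{CE}\|_F. \tag{5.10}$$
In particular, $\mathrm{av}_T\,\omega_k=O(B^3)$ and $\|Z^0_{TT}\|_F^2\le4t^4B^3/s$. So the absolute row sums of $H^0_{TT}$ and $\Delta^0_{TT}$ are $o(1)$.

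*Step 4: using the signs.* Let $T_1=\{k\in T:\mu\tilde\Gamma_{kk}\le\lambda\}$. Choose $\mu'<\mu$ with $\pi=P(m_k\le\mu')>0$. Condition on all magnitudes, and on the signs outside $T_2=\{k\in T_1:m_k\le\mu'\}$. We show that at most one sign pattern on $T_2$ gives $\mathcal E$.

Suppose that two patterns $z\ne z'$ do, with minimizers $b,b'$. Put $d=(z-z')_T$ and $d'_k=m_kd_k$. Subtract the two instances of (5.1) on $S$ and eliminate the coordinates in $R$. This gives
$$\tilde Q_{TT}(b-b')_T=\tilde\Gamma_{TT}d'-\lambda d.$$
By (5.8),
$$\tilde Q_{TT}=(I+H^0_{TT})\,\mathrm{diag}(\tilde Q_{kk}),\qquad \tilde\Gamma_{TT}=(I+H^0_{TT})\,\mathrm{diag}(\tilde\Gamma_{kk})+\lambda\Delta^0_{TT}.$$
Multiplying by $(I+H^0_{TT})^{-1}$ and using Step 3, we find that
$$\tilde Q_{kk}(b_k-b'_k)=(\tilde\Gamma_{kk}m_k-\lambda)d_k+o(\lambda),\qquad k\in T.$$
Here $\tilde Q_{kk}>0$, because $Q_{SS}$ is positive definite. If $d_k\ne0$, the left side has the sign of $d_k$. The right side has the opposite sign, since $\tilde\Gamma_{kk}m_k\le\lambda\mu'/\mu$. This is a contradiction.

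Consequently $1/K\le E\,2^{-|T_2|}=(1-\pi/2)^{|T_1|}$, so $|T_1|=O(\log K)$. As $\mathrm{av}_T\,\omega_k=O(B^3)$, we get $|T\setminus U_0|=O(B^{-37}t)$. Item 4 now yields
$$|R^c\setminus U_0|=O(B^{-37}p),\qquad \sum_{k\in U_0}\omega_k=O(B^3p). \tag{5.11}$$

*Step 5: proof of (b).* For a plug-in rule and $j\in C$, we have $\tilde\Gamma_{jj}=G_{jj}-\langle H^0_{jR},G_{jR}\rangle$. By (5.10), $\|H^0_{jR}-H_{jR}\|\le s^{-1/5}$ for all but $o(p)$ indices. Also $\langle H_{jT},G_{jT}\rangle=O(B\sqrt{t\log p/n})=o(1)$. With (5.7), this gives $\tilde\Gamma_{jj}=1+o(1)$ for all but $o(p)$ indices. By (5.11), one such index lies in $U_0$. Then $\lambda<\mu\tilde\Gamma_{jj}\le2\mu$.

*Step 6: proof of (a).* If $\alpha\ge1$, then $W_{CS}=0$ and $v_1=o(v_0)$, so (3.9) holds for all $j\in C$. Let $\alpha<1$, and suppose that (3.9) holds for fewer than $pB^{-8}$ indices.

We first bound $p^{-1}\sum_{j\in C}\mathrm{av}_T\|f_{jk}-f^0_{jk}\|$. By item 1 and (5.10), the columns in $T\cap U_0$ contribute $O(s^{-2/5}B^{3/2}\log p)$. By the Cauchy–Schwarz inequality, the other columns contribute $O(B^{-37/2}B^{3/2}\log p)$. With items 2 and 4, this gives
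$$p^{-1}\sum_{j\in C}\|\mathrm{av}_Sf_{jk}-\mathrm{av}_{R^c}f^0_{jk}\|\le B^{-16}. \tag{5.12}$$

Let $U$ consist of those $j\in U_0\cap C$ that violate (3.9), satisfy (5.7), and satisfy
$$\|\mathrm{av}_Sf_{jk}-\mathrm{av}_{R^c}f^0_{jk}\|\le B^{-8},\qquad \|A^0_{jU_0}\|^2\le B^{11}p/s,\qquad \|\Delta^0_{jR}-\Delta_{jR}\|\le s^{-1/5}. \tag{5.13}$$
By (5.10)–(5.12) and Markov's inequality, $J=R^c\setminus U$ has $O(pB^{-8})$ elements. So $|J|\le\gamma p$ with $\gamma=B^{-7}$.

Since $(x-B^3)^+\le x^2/B^3$, the first coordinate of $\mathrm{av}_Sf_{jk}$ is at most $1/B$. Hence (5.13) gives, for $j\in U$ and every $E\subset U_0$,
$$\sum_{k\in E}|A^0_{jk}|\le(B^3|E|+2p/B)/\sqrt s. \tag{5.14}$$

Apply Lemma 5.2 with $V=U\cup R$ and $L=\mu\tilde\Gamma/\lambda$. Take
$$D_{kk}=(\mu\tilde\Gamma_{kk}/\lambda-1)/\tilde Q_{kk}>0\quad\text{for }k\in U,$$
and $D_{kk}=0$ otherwise. For $j\in U$ we have $\tilde A_{jj}=1$. By (5.8), $\tilde A_{jk}=A^0_{jk}$ for $k\in U\setminus\{j\}$, while $\tilde A_{jk}=\mu\Delta^0_{jk}$ for $k\in R$.

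By (5.13) and (5.14), the vector $a$ of that lemma satisfies $\|a\|=O(B^{11/2}\sqrt{p/s})$ and $\|a\|_1=O(B^3p/\sqrt s)$. Since $n/s\le2\log p$, the last error term of the lemma is $O(B^{-1/2}\log^3p)=o(1)$. So some $j\in U$ satisfies
$$\sum_{k\in U}A^0_{jk}\Pi_{jk}+\mu\frac np\langle\Delta^0_{jR},W_{jR}\rangle\ge1-\frac np-o(1).$$

The second term on the left is $o(1)$. This follows from (5.7) and (5.13), because the at most $t+B$ coordinates in which $R$ and $S'$ differ contribute $O(B\sqrt{t\log p/n})$.

By (5.14) and Lemma 5.1(iv), extending the first sum from $U$ to $U_0$ changes it by $O(B^{-1}\log^2p)$. The second coordinate of $\mathrm{av}_{R^c}f^0_{jk}$ is therefore
$$v_0\frac p{|R^c|}\sum_{k\in U_0}A^0_{jk}\Pi_{jk}\ge v_1-o(v_0).$$
The second coordinate of $\mathrm{av}_Sf_{jk}$ is $\langle A_{jS'},W_{jS'}\rangle$. By (5.13), the two differ by at most $B^{-8}=o(v_0)$. So $j$ satisfies (3.9), contrary to the definition of $U$. ∎

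### 5.6. Proofs of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2.* A general rule may ignore observations, so in (a) we can take $n=\lfloor(1-\delta)n^*(1)\rfloor$. In (b), smaller sample sizes are covered by (a). If the conclusion failed, it would therefore fail along a subsequence that satisfies (3.7). So we assume (3.7).

Put $\kappa=1$ in case (a) and $\kappa=\kappa_F$ in case (b). In both cases $v_\kappa\ge c_0v_0$. It suffices to show that, for every $X$, $\varepsilon$ and rule, fewer than a fraction $1/K$ of the supports are good. Lemma 5.1 then gives
$$P(\mathcal E)\le2/K+O(1/p)\le3s^{-c}.$$

Suppose otherwise. Take $S$ from Lemma 3.3 and $a_j$ from (5.5). We construct vectors $g_j$ such that
$$\|g_j\|^2\le v_\kappa+o(v_0)\ \text{ for all }j\in C,\qquad \langle a_j,g_j\rangle\ge v_\kappa-2\delta'v_0\ \text{ whenever (3.9) holds}. \tag{5.15}$$

In case (a), take $g_j=(W_{jS'},0)$.

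In case (b), we have $S'=S$ and $0<\lambda\le2\mu$. Put $d_j=G_{jS}-W_{jS}$ and
$$g_j=\Big(W_{jS}+(1-\kappa)d_jG_{SS},\ -\frac{1-\kappa}\tau\,d_j(\mu G_{SS}-\lambda I)\Big).$$
By Lemma 5.1(iii), up to errors $o(v_0)$,
$$\langle W_{jS},d_j\rangle=0,\qquad \|d_j\|^2=\langle G_{jS},d_j\rangle=v_0-v_1.$$
Identity (5.4) reads $G_{jS}=A_jG_{SS}-\Delta_j(\mu G_{SS}-\lambda I)$. Hence
$$\langle a_j,g_j\rangle=\langle A_j,W_{jS}\rangle+(1-\kappa)\langle G_{jS},d_j\rangle,$$
which gives the second part of (5.15). Moreover,
$$\|g_j\|^2=v_1+(1-\kappa)^2\Big(1+\frac{(\mu-\lambda)^2}{\tau^2}\Big)(v_0-v_1)+o(v_0).$$
The first part follows, because $|\mu-\lambda|\le\mu$ and $1+\mu^2/\tau^2=1/(1-\kappa)$.

Now put $h_j=\{2(1-\delta/2)\log p/v_\kappa\}^{1/2}g_j$. These vectors have the form (5.6) and satisfy (3.6) with $\delta/4$ in place of $\delta$. By Lemma 3.2, $\langle a_j,h_j\rangle\le1+o(1)$ outside a set of at most $ps^{-\delta^2/1024}<pB^{-8}$ indices. On the other hand, (3.2) and (5.15) show that at least $pB^{-8}$ indices satisfy
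$$\langle a_j,h_j\rangle\ge\Big(\frac{1-\delta/2}{1-\delta}\Big)^{1/2}(1-2\delta'/c_0).$$
For small $\delta'$, the right side is a constant larger than one. This is a contradiction. ∎

*Proof of Corollary 3.1.* For $0<\kappa<1$, the ratio $n^*(\kappa')/n^*(\kappa)$ tends to one as $\kappa'\to\kappa$, uniformly in $N/p$.

With $\theta=2/(\underline\rho+\bar\rho)$, every $m\in[\underline\rho,\bar\rho]$ satisfies $(1-\theta m)^2\le1-\kappa_*$. So (3.3) holds on all of $\mathcal B$, and Theorem 3.1 gives the first limit.

For the second limit, consider the law with mass $\underline\rho/(\underline\rho+\bar\rho)$ at $\bar\rho$ and the remaining mass at $\underline\rho$. Its squared mean divided by its second moment is $\kappa_*$. Approximating it by laws $F$ with bounded densities makes $\kappa_F$ arbitrarily close to $\kappa_*$. Now apply Theorem 3.2(b), and bound the infimum over $\mathcal B$ by the prior average.

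Under the $F$-prior, take $\theta=\mu/(\mu^2+\tau^2)$. Then $\|z-\theta\beta_S^*\|^2/s\to1-\kappa_F$ in probability. Theorem 3.1 with $\kappa$ slightly below $\kappa_F$, together with Theorem 3.2(b), completes the proof. ∎
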